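# A Sharp Threshold for Dimension-Free Global Convergence of the Two-Step Modulus-Based Method for Gaussian Horizontal Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider horizontal linear complementarity problems in which $I-A$ and $I-B$ are dense Gaussian matrices with a common, blockwise constant variance profile of spectral radius $\varrho$. Let $\varrho<1$, and let the right-hand side be fixed in advance. With probability exponentially close to one, the problem has a unique solution, and the two-step modulus-based Gauss–Seidel method converges to it from all initial vectors simultaneously, with constants independent of the dimension. We determine the optimal convergence factor in such an estimate. For $\varrho>1$ no such estimate holds. The matrices are not $H$-matrices and need not be positive definite. The main tool is an asymptotic form of Gordon's inequality for a matrix applied to several vectors.

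*Keywords.* Horizontal linear complementarity problem; two-step modulus-based iteration; random matrices; global convergence.

## 1. Introduction

Given $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem HLCP$(A,B,q)$ asks for vectors $z,w$ with
$$Az-Bw=q,\qquad z\ge0,\quad w\ge0,\quad z^Tw=0 .$$
The case $B=I$ is the standard linear complementarity problem [1].

Modulus-based matrix splitting is due to Bai [2], and its two-step form to Zhang [3]. Mezzadri and Galligani [4] carried the method over to the HLCP, and Zheng and Vong [5] weakened their hypotheses. Two-step methods for the HLCP were studied by Jia, Wang and Wang [6] and in [7]. For recent work see [8, 9]. The convergence theorems in [4–7] estimate the error by norms or entrywise absolute values. They give sufficient conditions, but neither the point where convergence breaks down nor the rate. In particular, they do not say what the backward sweep gains.

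We answer these questions for a Gaussian model, defined in Section 3. In its simplest case, $I-A$ and $I-B$ have independent $N(0,\sigma^2/n)$ entries. For large $n$, these matrices are not $H_+$-matrices, and they are not positive definite if $\sigma>1/\sqrt2$. With the Jacobi splitting and the spectral norm, the condition of [6, Theorem 4.1] fails for $\sigma>1/4$. For this case we prove that the following statements hold with probability exponentially close to one.

* If $\sigma<1$ and $q$ is fixed in advance, the HLCP has exactly one solution. The two-step Gauss–Seidel iterates satisfy $\|x^{(k)}-x^*\|\le C\lambda^k\|x^{(0)}-x^*\|$ for all $k$ and **all** $x^{(0)}$, including initial vectors that depend on $A$ and $B$. The constants $C$ and $\lambda<1$ do not depend on $n$ (Theorem 4.4).
* The infimum of the admissible $\lambda$ is the root of an explicit equation. If $\sigma>1$, no such estimate holds (Theor 4.5 and Corollary 5.1).

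For a variance profile, the condition is $\varrho<1$. It resembles the $H_+$ condition of [6, Theorem 4.3], with mean squares in place of absolute values.

The closest earlier work lies outside the splitting literature. For the linear Jacobi iteration, the threshold follows from the bounds of Bai and Yin [10] on powers of random matrices. For nonlinear random networks, a transition of this kind was predicted by mean-field theory in [11], and the expected number of equilibria in a related model was computed in [12]. Uniqueness for random standard complementarity problems was obtained from positive definiteness in [13]. Gaussian conditioning [14] describes an iteration for a limited number of steps from a start that is independent of the matrix. We know of no earlier result that controls all trajectories of such a nonlinear iteration, for all times, up to the threshold.

The difficulty is that a trajectory uses the same matrix many times, while Gordon's inequality [15] handles one use. Lemma 4.1 removes this restriction asymptotically. Its proof borrows three tools from spin glass theory: the Ghirlanda–Guerra identities [16], the replica induction in Talagrand's positivity principle [17, Chapter 3], and Panchenko's observation that these identities make overlap matrices symmetric [18].

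Our model requires equal variances in $A$ and $B$, so it excludes $B=I$. We do not treat relaxation parameters or the case $\varrho=1$. For $\varrho>1$ we prove geometric growth for any prescribed number of iterations, not divergence as $k\to\infty$ at fixed $n$.

Section 2 collects notation and known lemmas. Section 3 describes the methods and the model. Section 4 proves the convergence theorems, and Section 5 evaluates the factors.

## 2. Preliminary results

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_*$ for the nuclear norm, and $X\bullet Y=\operatorname{tr}X^TY$. The diagonal part of $A$ is $D_A$.

An event holds *with high probability* (w.h.p.) if its probability is at least $1-e^{-cn}$ for $n\ge n_0$. Here $c>0$ and $n_0$ depend only on parameters that are fixed independently of $n$.

**Lemma 2.1** ([4]). *Let $\Omega$ be a positive diagonal matrix. The formulas $z=\frac12(|x|+x)$, $w=\frac12\Omega(|x|-x)$ give a bijection between the solutions of HLCP$(A,B,q)$ and those of*
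$$(A+B\Omega)x=(B\Omega-A)|x|+2q. \tag{1}$$

**Lemma 2.2.**

(i) [19] *An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It deviates from its mean by more than $\delta$ with probability at most $2e^{-\delta^2/(2L^2)}$.*

(ii) (By [20] and (i).) *Fix $K,s>0$. Let a matrix with $O(n)$ rows and columns have independent centered Gaussian entries of variance at most $K/n$. If the variances in each row and each column sum to at most $s^2$, its norm is at most $3s$ w.h.p.*

(iii) (Sudakov–Fernique [21].) *If two bounded, continuous Gaussian processes have equal means and $\mathbb E(X_u-X_v)^2\le\mathbb E(Y_u-Y_v)^2$ for all $u,v$, then $\mathbb E\sup X\le\mathbb E\sup Y$.*

**Lemma 2.3** (Gaussian conditioning, cf. [14]). *Let $G_1,\dots,G_p$ be independent matrices with independent $N(0,1/m)$ entries and at least $r$ columns. Suppose that each is applied to $r$ vectors, in a fixed order, and that each vector is a measurable function of the products already computed. Then there are matrices $E_i$ with $r$ orthonormal columns such that:*

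* *the range of $E_i$ contains the vectors given to $G_i$;*
* *the matrices $\Xi_i=G_iE_i$ have independent $N(0,1/m)$ entries and determine all the vectors and all the $E_i$;*
* *given $(\Xi_i)$, the family $(G_i)$ has the law of $\big(\Xi_iE_i^T+G_i'(I-E_iE_i^T)\big)$, where $(G_i')$ is an independent copy.*

This follows by Gram–Schmidt orthogonalization and induction, since the restrictions of a Gaussian matrix to orthogonal subspaces are independent.

We also use a standard consequence of Lemma 2.2(i). A matrix $\Xi$ with $m+O(1)$ rows, a fixed number of columns and independent $N(0,1/m)$ entries is *nearly isometric*. That is, $\Xi^T\Xi-I$ tends to zero, and so does the projection of $\Xi$ on any given subspace of fixed dimension. Both limits hold in all moments and with exponential probability bounds.

## 3. The two-step modulus-based matrix splitting

**Method 3.1** ([4, 6]). Take $\Omega=I$ or $\Omega=D_AD_B^{-1}$. Given $x^0$, solve for $t=1,2,\dots$
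$$(M_A^t+M_B^t\Omega)x^t=(N_A^t+N_B^t\Omega)x^{t-1}+(B\Omega-A)|x^{t-1}|+2q, \tag{2}$$
where $A=M_A^t-N_A^t$ and $B=M_B^t-N_B^t$. The matrices $M_A^t,M_B^t$ are the diagonal, lower triangular or upper triangular parts of $A,B$. We call (2) a Jacobi, forward or backward *sweep*, respectively. We consider three schemes.

* **J:** all sweeps are Jacobi sweeps.
* **F:** all sweeps are forward sweeps.
* **S:** odd sweeps are forward and even sweeps are backward. This is the two-step method TMGS of [6], with $\gamma=2$.

In each scheme, $x^{(k)}=x^{2k}$. We write $s'\prec_t s$ for $s'<s$ if sweep $t$ is forward, and for $s'>s$ if it is backward. For a Jacobi sweep the relation never holds.

**The model.** Divide $(0,1]$ into $h$ equal intervals, open on the left. Let $a\ge0$ and $b>0$ be functions on $(0,1]^2$ that are constant on the resulting $h^2$ squares. Let $P,Q$ have independent entries
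$$P_{kl}\sim N\big(0,a(k/n,l/n)/n\big),\qquad Q_{kl}\sim N\big(0,b(k/n,l/n)/n\big),$$
and put
$$A=I-P-Q,\qquad B=I-P+Q. \tag{3}$$
Corresponding entries of $A$ and $B$ have variance $(a+b)/n$ and correlation $(a-b)/(a+b)$. Thus $A$ and $B$ are independent when $a=b$. For $\Omega=I$, equation (1) reads
$$x=Px+Q|x|+q.$$
Let $\varrho$ be the spectral radius of the integral operator with kernel $a+b$. It is the Perron root of a positive $h\times h$ matrix.

To define the convergence factor, consider pairs $f=(f_t)$ of functions on $(0,1]$, with $t$ taken modulo 2, and set
$$(\mathcal Vf)_t(s')=\int a(s,s')\,1[s'\prec_ts]\,f_t(s)\,ds,$$
$$(\mathcal Nf)_t(s')=\int\big(b(s,s')+a(s,s')\,1[s'\not\prec_{t+1}s]\big)f_{t+1}(s)\,ds .$$

**Lemma 3.2.** *For each scheme there is exactly one $\mu>0$ for which*
$$f=\mathcal Vf+\mu^{-1}\mathcal Nf \tag{4}$$
*has a positive solution. This solution is unique up to scaling, bounded above and below by positive constants, and Lipschitz on each of the $h$ intervals. Moreover, $\mu\le\varrho$ if $\varrho<1$, and $\mu\ge\varrho$ if $\varrho>1$.*

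*Proof.* The operator $\mathcal V$ is of Volterra type. Hence $(I-\mathcal V)^{-1}\mathcal N$ exchanges the two components through integral operators $\mathcal T_1,\mathcal T_2$ whose kernels are bounded above and below by positive constants. The Perron–Jentzsch theorem for $\mathcal T_1\mathcal T_2$ gives $\mu^2$ and $f$. Equation (4) gives the Lipschitz property.

Let $\chi$ be the right Perron function of $a+b$, normalized by $\sum_t\int f_t\chi=1$. Put $v=\sum_t\int(\mathcal Vf)_t\chi\ge0$. Then $\sum_t\int(\mathcal Nf)_t\chi=\varrho-v>0$. Thus (4) gives $v<1$ and
$$\mu=\frac{\varrho-v}{1-v}, \tag{5}$$
which proves the last assertion. □

## 4. Convergence theorems

### 4.1. A comparison inequality

**Lemma 4.1.** *Fix $p,T,K$. Let $m=n/p$ and $|m_i-m|\le1$. For $1\le i\le p$, let $G_i\in\mathbb R^{m_i\times2n}$, $H_i\in\mathbb R^{m_i\times T}$ and $Z_i\in\mathbb R^{2n\times T}$ have independent $N(0,1/m)$ entries.*

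*Let $\mathcal X$ be a nonempty deterministic set of tuples $S=(X_i,Y_i)_{i\le p}$, with $X_i\in\mathbb R^{m_i\times T}$ and $Y_i\in\mathbb R^{2n\times T}$ of norm at most $K$. Suppose that $\|Y_i^TY_i-\Gamma_i\|\le1/n$ on $\mathcal X$, for given positive semidefinite matrices $\Gamma_i$. Then*
$$\mathbb E\inf_{\mathcal X}\sum_i\|X_i-G_iY_i\|_*\ \ge\ \mathbb E\inf_{\mathcal X}\sum_i\Big(\|X_i-H_i\Gamma_i^{1/2}\|_*-Z_i\bullet Y_i\Big)-o(1),$$
*where $o(1)$ depends only on $n,p,T,K$.*

*Proof.* **Step 1: reductions.** Append the rows of $(\Gamma_i+I/n-Y_i^TY_i)^{1/2}$ to $Y_i$, enlarge $G_i$ and $Z_i$ accordingly, and replace $\Gamma_i$ by $\Gamma_i+I/n$. Both sides change by $o(1)$, so we may assume $Y_i^TY_i=\Gamma_i$.

Fix $\delta>0$. Replace $\mathcal X$ by a $\delta$-net contained in it, with $e^{O(n)}$ points. Replace the nuclear norm by a mollification $U$ that differs from it by at most $\delta$. The gradient of $U$ has spectral norm at most one. These changes cost $O(\delta)$. Choose a constant $\nu>0$ with $\log|\mathcal X|\le\delta\nu m$.

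**Step 2: interpolation.** For $0\le\tau\le1$ put
$$\mathcal E_\tau(S)=\sum_i\Big[U\big(X_i-\sqrt\tau\,G_iY_i-\sqrt{1-\tau}\,H_i\Gamma_i^{1/2}\big)-\sqrt{1-\tau}\,Z_i\bullet Y_i\Big],$$
$$\Phi(\tau)=\frac1{\nu m}\,\mathbb E\log\sum_S\exp\big(-\nu m\,\mathcal E_\tau(S)+\pi(S)\big).$$
The random field $\pi$ is chosen in Step 4. It is independent of the matrices and of $\tau$, and it satisfies $\mathbb E\pi(S)=0$ and $\log\mathbb Ee^{\pi(S)}=O(n^{3/4})$. By Jensen's inequality,
$$\Phi(\tau)=-\mathbb E\min\mathcal E_\tau+O(\delta)+o(1).$$

Let $\langle\cdot\rangle$ denote the average over independent samples $S,S',\dots$, drawn with probabilities proportional to the summands in $\Phi$. Put $R_i=Y_i^TY_i'$. Let $V_i,V_i'$ be the gradients of $U$ at the arguments belonging to $S,S'$.

Apply Gaussian integration by parts. The Hessian terms of $U$ cancel because $Y_i^TY_i=\Gamma_i$, and we obtain
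$$\Phi'(\tau)=-\frac\nu2\sum_i\mathbb E\big\langle(I-V_i^TV_i')\bullet(\Gamma_i-R_i)\big\rangle .$$
The symmetric part of $\Gamma_i-R_i$ is $\frac12(Y_i-Y_i')^T(Y_i-Y_i')$. Its contribution to $\Phi'$ is nonpositive, since $\|V_i^TV_i'\|\le1$. Therefore
$$\Phi'(\tau)\le\nu\sqrt{pT\,\mathbb E\langle\varphi\rangle},\qquad \varphi(S,S')=\sum_i\|R_i-R_i^T\|_F^2 .$$
The function $\varphi$ is bounded. It thus suffices, given $\varepsilon>0$, to choose $\pi$ so that, for large $n$ and all $\tau$,
$$\mathbb E\langle1[\varphi\ge\varepsilon]\rangle\le\varepsilon. \tag{6}$$

**Step 3: a Ramsey bound.** We claim that there is $M=M(\varepsilon,p,T,K)\ge2$ such that no $M$ tuples have $\varphi\ge\varepsilon/2$ for every pair.

In a sequence of such tuples, each pair has an entry of some $R_i-R_i^T$ that is at least $\varepsilon'=(\varepsilon/(2pT^2))^{1/2}$. By Ramsey's theorem, a sufficiently long sequence contains $k$ tuples for which this is always the same entry. The two corresponding columns $y_l,\bar y_l$ of the $l$-th tuple satisfy $y_l^T\bar y_{l'}-y_{l'}^T\bar y_l\ge\varepsilon'$ for $l<l'$. Hilbert's inequality gives
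$$\varepsilon'k(\log k-1)\le\sum_{l\ne l'}\frac{y_l^T\bar y_{l'}}{l'-l}\le4K^2k .$$
This bounds $k$ and proves the claim.

**Step 4: the perturbation.** Choose $\varepsilon=\varepsilon_1>\dots>\varepsilon_M=\varepsilon/2$. For $k<M$, let $\psi_k$ be continuous with values in $[0,1]$, equal to $1$ on $[0,\varepsilon_{k+1}]$ and to $0$ on $[\varepsilon_k,\infty)$. Approximate each $\psi_k$ by a polynomial, with error at most $\delta'=\varepsilon^{M-1}/(4M^2)$ on a fixed interval containing the range of $\varphi$.

We have
$$\varphi=2\sum_i\big(\|R_i\|_F^2+(\operatorname{tr}R_i)^2\big)-2\sum_i\big((\operatorname{tr}R_i)^2+\operatorname{tr}R_i^2\big).$$
Both sums are positive semidefinite kernels in $(S,S')$. Indeed, $\|R_i\|_F^2=Y_iY_i^T\bullet Y_i'Y_i'^T$ and $\operatorname{tr}R_i=Y_i\bullet Y_i'$. Also, $2(\operatorname{tr}R_i)^2+2\operatorname{tr}R_i^2$ is the Gram kernel of the array $(y_s\otimes y_t+y_t\otimes y_s)_{s,t}$ formed from the columns of $Y_i$.

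By the Schur product theorem, our polynomials in $\varphi$ are therefore linear combinations of finitely many positive semidefinite kernels $\kappa_j$, each constant on the diagonal. Their number, their bounds and the coefficients do not depend on $n$ or $\mathcal X$.

Let $g_j$ be independent centered Gaussian fields with covariances $\kappa_j$. Let $\vartheta_j$ be independent and uniform on $[1,2]$. Put
$$\pi=\ell\sum_j\vartheta_jg_j,\qquad \ell=n^{3/8}.$$
From now on, $\mathbb E$ is taken at fixed $\vartheta$.

Let $\Lambda$ be the logarithm of the sum in $\Phi$, regarded as a convex function of one $\vartheta_j\in[0,3]$. Then $\Lambda'=\ell\langle g_j\rangle$ and $\Lambda''=\ell^2\langle(g_j-\langle g_j\rangle)^2\rangle$. Integration by parts gives $|\mathbb E\Lambda'|=O(\ell^2)$, whence
$$\int_1^2\mathbb E\langle(g_j-\langle g_j\rangle)^2\rangle\,d\vartheta_j=O(1).$$
Lemma 2.2(i) gives $\operatorname{Var}\Lambda=O(n)$. Comparing $\Lambda'$ with difference quotients of step $d=n^{-1/8}$ yields
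$$\mathbb E|\Lambda'-\mathbb E\Lambda'|\le\mathbb E\Lambda'(\vartheta_j+d)-\mathbb E\Lambda'(\vartheta_j-d)+O(\sqrt n/d).$$
The integral of the right side over $[1,2]$ is $O(n^{5/8})$. Consequently
$$\Delta(\vartheta)=\ell^{-1}\sum_j\mathbb E\big\langle|g_j-\mathbb E\langle g_j\rangle|\big\rangle$$
has average $O(n^{-1/8})$ over $\vartheta$, uniformly in $\tau$.

Let $F$ be a function of samples $S^1,\dots,S^k$ with $|F|\le1$. Write $\kappa^{l,l'}=\kappa_j(S^l,S^{l'})$. Integration by parts in $\mathbb E\langle Fg_j(S^1)\rangle-\mathbb E\langle F\rangle\mathbb E\langle g_j\rangle$ gives
$$\Big|k\,\mathbb E\langle F\kappa^{1,k+1}\rangle-\sum_{l=2}^k\mathbb E\langle F\kappa^{1,l}\rangle-\mathbb E\langle F\rangle\,\mathbb E\langle\kappa^{1,2}\rangle\Big|\le\Delta(\vartheta). \tag{7}$$
For $k<M$, (7) therefore holds with $\psi_k(\varphi)$ in place of $\kappa_j$, with right side $2M\delta'+C\Delta(\vartheta)$.

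**Step 5: proof of (6).** Let $F_k$ be the indicator that $\varphi\ge\varepsilon_k$ for all pairs among $S^1,\dots,S^k$. Put $\alpha(\vartheta)=\mathbb E\langle1[\varphi\ge\varepsilon]\rangle$. Pointwise,
$$F_{k+1}\ge F_k\Big(1-\sum_{l\le k}\psi_k\big(\varphi(S^l,S^{k+1})\big)\Big).$$
Use symmetry and (7) with $F=F_k$. The sum over $2\le l\le k$ in (7) vanishes, and $\mathbb E\langle\psi_k(\varphi)\rangle\le1-\alpha$. Hence
$$\mathbb E\langle F_{k+1}\rangle\ge\alpha\,\mathbb E\langle F_k\rangle-2M\delta'-C\Delta .$$
Now $F_1=1$, while $F_M=0$ by Step 3. So $\alpha^{M-1}\le\frac12\varepsilon^{M-1}+CM\Delta$. Averaging over $\vartheta$ and applying Jensen's inequality proves (6). □

### 4.2. Uniform decay for block sweeps

Fix $T$ and a multiple $p$ of $h$. Put the index $k$ in block $\lceil pk/n\rceil$. Let $s_i=(i-\frac12)/p$, $a_{ij}=a(s_i,s_j)$ and $b_{ij}=b(s_i,s_j)$. Let $L_t$ consist of the blocks $(i,j)$ of $P$ with $j\prec_ti$.

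Call a map $g:\mathbb R^n\to\mathbb R^n$ *admissible* if it acts coordinatewise by 1-Lipschitz functions vanishing at zero. For admissible $g^t$, consider
$$e^t=L_te^t+(P-L_t)e^{t-1}+Qg^t(e^{t-1})+d,\qquad 1\le t\le T. \tag{8}$$
Dividing (2) by two gives a recursion of the same form:
$$x^t=\tilde L_tx^t+\tilde N_tx^{t-1}+\tilde Q\tilde g^t(x^{t-1})+\tilde d. \tag{9}$$
Here $\tilde L_t=I-\frac12(M_A^t+M_B^t\Omega)$, $\tilde N_t=\frac12(N_A^t+N_B^t\Omega)$ and $\tilde Q=\frac12(B\Omega-A)$. For (2) itself, $\tilde g^t=|\cdot|$ and $\tilde d=q$. We shall also use (9) with other admissible $\tilde g^t$ and other $\tilde d$.

**Lemma 4.2.** *There is $C_T$, independent of $p$, such that for every sufficiently small $\eta>0$ and all sufficiently large $p$, the following holds w.h.p.*

*Both recursions are well defined, and their iterates up to time $T$ are $C_T$-Lipschitz in the initial vector and the constant term. Moreover, $\|x^T-e^T\|\le C_T\eta$ whenever*
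$$e^0=x^0,\qquad \|e^0\|,\|d\|\le1,\qquad\|\tilde d-d\|\le\eta,$$
*and $\|\tilde g^t(e)-g^t(e)\|\le\eta(1+\|e\|)$ for all $e$ and $t$.*

*Proof.* By Lemma 2.2(ii), the matrices $P$, $Q$, $L_t$ and the triangular parts of $B$ are bounded independently of $p$.

For a forward sweep, let $D=\operatorname{diag}(e^{-\kappa k/n})$. The row and column variance sums of $DL_tD^{-1}$ are at most $\max a/(2\kappa)$. For a fixed large $\kappa$, this matrix has norm at most $1/2$ w.h.p., so $\|(I-L_t)^{-1}\|\le2e^\kappa$. Backward sweeps are symmetric, and $L_t=0$ for Jacobi sweeps.

For $\Omega=I$, the matrices in (8) and (9) differ only inside the diagonal blocks, and hence by $O(p^{-1/2})$ in norm. The other choice of $\Omega$ adds $O(\|\Omega-I\|)$, which is below any fixed positive number w.h.p. The assertions follow by induction on $t$. □

Write the $i$-th block row of $(P\ \ Q)$ as $G_i$ times a diagonal matrix, with entries $\sqrt{a_{ij}/p}$ and $\sqrt{b_{ij}/p}$ on the two copies of block $j$. We may take the $G_i$ as in Lemma 4.1.

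A *node* is a pair $u=(i,t)$, and $e_u$ is block $i$ of $e^t$. For $d=0$ and $t\ge1$, recursion (8) reads
$$e_u=G_iy_u(e).$$
The vector $y_u(e)\in\mathbb R^{2n}$ has two parts. Block $j$ of the first is $\sqrt{a_{ij}/p}\,e_j^t$ if $j\prec_ti$, and $\sqrt{a_{ij}/p}\,e_j^{t-1}$ otherwise. Block $j$ of the second is $\sqrt{b_{ij}/p}\,(g^t(e^{t-1}))_j$. Thus $y_u(0)=0$ and
$$\|y_u(e)-y_u(e')\|^2\le\sum_vc_{uv}\|e_v-e_v'\|^2, \tag{10}$$
where, for $t\ge1$,
$$c_{(i,t),(j,t)}=\frac{a_{ij}1[j\prec_ti]}p,\qquad c_{(i,t),(j,t-1)}=\frac{b_{ij}+a_{ij}1[j\not\prec_ti]}p .$$
All other coefficients are zero. The matrix $\mathcal C=(c_{uv})$ is nonnegative and nilpotent.

For $\lambda>0$ put $\omega_{(i,t)}=\lambda^{-t}f_t(s_i)$, with $f$ from Lemma 3.2. For $v=(j,t)$, approximation by Riemann sums gives
$$\sum_u\omega_uc_{uv}=\lambda^{-t}\Big(1[t>0](\mathcal Vf)_t(s_j)+1[t<T]\lambda^{-1}(\mathcal Nf)_t(s_j)+O(1/p)\Big). \tag{11}$$

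**Proposition 4.3.** *Let $\lambda>\mu$. There are $\theta>1$, $C_0$ and $p_0$ with the following property. For every $T$ and every multiple $p\ge p_0$ of $h$, there is $c>0$ such that the statement below holds for each $r$ and all $n\ge n_0(T,p,r)$.*

*Let $g^1,\dots,g^T$ be deterministic admissible maps. Let $\Pi_i$ be deterministic orthogonal projections of rank at most $r$. Let $K_i=K_i\Pi_i$ be deterministic, with $\|K_i\|\le\theta^{1/4}$. With probability at least $1-e^{-cn}$, every solution of*
$$e_u=\big(K_i+G_i(I-\Pi_i)\big)y_u(e),\qquad u=(i,t),\ 1\le t\le T, \tag{12}$$
*with $\|e^0\|\le1$ satisfies $\|e^T\|^2\le C_0(T+1)\lambda^T$.*

*Proof.* The constants $C,C_1$ below do not depend on $T,p,r$.

Since $\lambda>\mu$ and $\mathcal Nf$ is bounded below, (4) and (11) give $\sum_u\omega_uc_{uv}\le\theta^{-2}\omega_v$ for some $\theta>1$ and all large $p$. Put $W=(I-\theta\mathcal C)^{-1}$. Then $\sum_u\omega_uW_{uv}\le\omega_v/(1-\theta^{-1})$, and so
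$$\sum_iW_{(i,t),(j,t')}\le C\lambda^{t-t'},\qquad W_{(i,t),(j,0)}\le C\lambda^t/p\quad(t\ge1). \tag{13}$$
The second estimate follows from the first, because $W=I+\theta\mathcal CW$ and $c_{uv}=O(1/p)$.

Define the excess $\varepsilon_u(e)=\max\{0,\|e_u\|-\theta^{1/4}\|y_u(e)\|\}$. We shall show that, with the stated probability, every solution of (12) with $\|e^0\|\le1$ satisfies
$$\sum_i\varepsilon_{(i,t)}^2\le4C_1^2\lambda^t,\qquad 1\le t\le T. \tag{14}$$
This suffices. Indeed, (10) gives $\|e_u\|^2\le\theta\sum_vc_{uv}\|e_v\|^2+C\varepsilon_u^2$. Applying $W$ and using (13) and (14) then gives the result.

**The exceptional set.** By Lemma 2.2(ii), w.h.p. all solutions with $\|e^0\|\le1$ have total norm at most some $K=K(T,p)$. Fix $t$ and a unit vector $\alpha\in\mathbb R_+^p$. Let $\mathcal B$ be the deterministic set of all arrays $e$ of norm at most $K$ such that
$$\|e^0\|\le1,\qquad\sum_i\alpha_i\varepsilon_{(i,t)}(e)\ge C_1\lambda^{t/2}.$$
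By taking a finite net of vectors $\alpha$, it is enough to prove that $\mathcal B$ contains no solution of (12), with the stated probability.

Define $\beta_v\ge0$ by $\beta_v^2=\sum_i\alpha_i^2W_{(i,t),v}$. From $W=I+\theta W\mathcal C$ and (13),
$$\beta_{(i,t)}\ge\alpha_i,\qquad\sum_u\beta_u^2c_{uv}\le\theta^{-1}\beta_v^2,\qquad\sum_j\beta_{(j,0)}^2\le C\lambda^t. \tag{15}$$
For $e\in\mathcal B$, let $X_i$ and $Y_i$ have the respective columns
$$\beta_u\big(e_u-K_iy_u(e)\big),\qquad\beta_u(I-\Pi_i)y_u(e),\qquad u=(i,1),\dots,(i,T).$$
A solution of (12) has $X_i=G_iY_i$ for all $i$. Split $\mathcal B$ into polynomially many cells, on each of which $\|Y_i^TY_i-\Gamma_i\|\le1/n$ for some positive semidefinite $\Gamma_i$. Fix a nonempty cell and put $\Delta_i=X_i-H_i\Gamma_i^{1/2}$. The $o(1)$ terms below are uniform over the cell and tend to zero in mean.

**The nuclear norm term.** The matrix $H_i$ is nearly isometric and nearly orthogonal to the range of $K_i$. Thus the sum of $\beta_uK_iy_u$ and the corresponding column of $H_i\Gamma_i^{1/2}$ has norm at most $\beta_u\theta^{1/4}\|y_u\|+o(1)$. The nuclear norm dominates every column norm, so
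$$\sum_i\|\Delta_i\|_*\ge\sum_i\alpha_i\varepsilon_{(i,t)}-o(1)\ge C_1\lambda^{t/2}-o(1). \tag{16}$$

**The linear term.** Condition on the $H_i$. Let $\zeta_v$ be new independent vectors with $N(0,1/m)$ entries. By (10), (15) and Lemma 2.2(iii),
$$\mathbb E\sup\sum_i\big(Z_i\bullet Y_i-\|\Delta_i\|_*\big)\le\mathbb E\sup\Big(\theta^{-1/2}\sum_v\beta_v\zeta_v^Te_v-\sum_i\|\Delta_i\|_*\Big). \tag{17}$$
By (15), the nodes at time zero contribute at most $\sqrt C\lambda^{t/2}+o(1)$ to $\sum_v\beta_v\zeta_v^Te_v$.

At a later node of block $i$, the vector $\beta_ve_v$ is a column of $\Delta_i$ plus a vector in $\operatorname{range}K_i+\operatorname{range}H_i$. This space has dimension at most $r+T$ and is independent of $\zeta$, so the second vector contributes $o(1)$. The matrix $(\zeta_{(i,1)},\dots,\zeta_{(i,T)})$ has spectral norm $1+o(1)$. By duality of the spectral and nuclear norms, the later nodes contribute at most $\sum_i\|\Delta_i\|_*+o(1)$.

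Lemma 4.1, (16) and (17) now give
$$\mathbb E\inf\sum_i\|X_i-G_iY_i\|_*\ge\big((1-\theta^{-1/2})C_1-\sqrt C\big)\lambda^{t/2}-o(1).$$
Choose $C_1$ so that the bracket equals one. The infimum is Lipschitz in $(G_i)$, with a constant independent of $n$ and $r$. By Lemma 2.2(i), it vanishes with probability at most $e^{-cn}$, where $c$ is independent of $r$. A union bound over the cells, the net and $t$ completes the proof. □

### 4.3. The case $\varrho<1$

**Theorem 4.4.** *Let $A,B$ be given by (3), with $\varrho<1$. Use scheme J, F or S, with its factor $\mu\le\varrho$, and let $\mu<\lambda<1$. There are $C,c,n_0>0$, depending only on $a,b,\lambda$, such that for every $n\ge n_0$ and every deterministic $q$, the following holds with probability at least $1-e^{-cn}$.*

*HLCP$(A,B,q)$ has exactly one solution $(z^*,w^*)$. With $x^*=z^*-\Omega^{-1}w^*$,*
$$\|x^{(k)}-x^*\|\le C\lambda^k\|x^{(0)}-x^*\|\qquad\text{for all }x^{(0)}\in\mathbb R^n\text{ and all }k\ge0 .$$

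*Proof.* Apply Proposition 4.3 with some $\lambda_0\in(\mu,\lambda)$. Choose an even $T$ such that
$$\big(C_0(T+1)\lambda_0^T\big)^{1/2}\le\kappa/2,\qquad\text{where }\kappa=\tfrac12\lambda^{T/2}.$$
Next choose $\eta$ with $C_T\eta\le\kappa/2$, and then choose $p$ large enough for Lemma 4.2 and Proposition 4.3. This fixes the exponent $c$ in the proposition. Let $\Psi$ be the composition of the first $T$ sweeps (2).

If $q=0$, take $g^t=|\cdot|$ and $K_i=0$, $\Pi_i=0$. The proposition, Lemma 4.2 and homogeneity give $\|\Psi(x)\|\le\kappa\|x\|$, which proves the theorem. Otherwise we may assume $\|q\|=1$, again by homogeneity.

**Step 1: a reference point.** Put $\xi^0=0$ and $\xi^{k+1}=P\xi^k+Q|\xi^k|+q$. Let $\xi=\xi^r$, where the large constant $r$ is chosen last. Computing $\xi^{r+1}$ applies each $G_i$ to $r$ vectors, so Lemma 2.3 applies.

W.h.p. the nearly isometric matrices $\Xi_i$ satisfy $\|\Xi_i\|\le\theta^{1/4}$ and $\|\Xi_i\|^2\varrho\le(1+\varrho)/2$. Also,
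$$\|\xi_i^{k+1}-\xi_i^k\|^2\le\|\Xi_i\|^2\sum_j\frac{a_{ij}+b_{ij}}p\|\xi_j^k-\xi_j^{k-1}\|^2,\qquad 1\le k\le r .$$
Sum these inequalities against the left Perron function of $a+b$. It follows that the increments decay geometrically, with constants independent of $r$. Hence the $\xi^k$ are bounded. Since $q=\xi^r-P\xi^{r-1}-Q|\xi^{r-1}|$, the norm of $\xi^{r-1}$ is also bounded below, independently of large $r$.

The residual
$$d_\xi=(\tilde L_t+\tilde N_t)\xi+\tilde Q|\xi|+q-\xi$$
does not depend on $t$. Its norm is at most $\|\xi^{r+1}-\xi^r\|+O(\|\Omega-I\|)$. By the choice of $r$, it can thus be made smaller than any fixed positive number, w.h.p.

We also claim that, for each fixed $\delta>0$, w.h.p.
$$\text{at most }C_2\delta n\text{ coordinates of }\xi\text{ have modulus at most }\delta/\sqrt n, \tag{18}$$
where $C_2$ is independent of $r$ and $\delta$.

Indeed, block $i$ of $\xi$ equals $q_i+\Xi_i\alpha_i$ for some $\alpha_i\in\mathbb R^r$. Because $b>0$, the norm of $\alpha_i$ lies between positive constants independent of $r$. For a deterministic $\alpha_i$ in this annulus, the coordinates are independent, and each lies in $[-2\delta/\sqrt n,2\delta/\sqrt n]$ with probability $O(\delta)$. Apply Hoeffding's inequality on a finite $\frac12\delta^{3/2}$-net of the annulus. Since $\|\Xi_i\|\le2$ w.h.p., passing to the nearest net point changes at most $\delta n$ coordinates by more than $\delta/\sqrt n$. This proves (18).

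We now condition on the $\Xi_i$. Then $\xi$ is deterministic, and Proposition 4.3 applies with $K_i=\Xi_iE_i^T$ and $\Pi_i=E_iE_i^T$.

**Step 2: points near $\xi$.** If $x,x'$ lie within $\delta^{3/2}$ of $\xi$, then $|x|-|x'|=D(x-x')$ for a diagonal matrix $D$ with entries in $[-1,1]$. By (18), $D$ can be chosen to agree with $\operatorname{diag}(\operatorname{sign}\xi)$ outside at most $(C_2+2)\delta n$ positions.

The $T$-tuples of such matrices have an $\eta$-net of cardinality $\exp\big(O(Tn\delta\log(1/(\delta\eta)))\big)$. Choose $\delta$ so that this is at most $e^{cn/2}$. W.h.p. the conclusion of Proposition 4.3 then holds for all these tuples of linear maps at once.

Choose a constant $r_0>0$ so that, if $\|x^0-\xi\|\le r_0$ and $\|d_\xi\|\le r_0$, all iterates up to time $T$ stay within $\delta^{3/2}$ of $\xi$. The difference of two such trajectories satisfies (9), with $\tilde d=0$ and diagonal maps of the kind above. After normalizing this difference, Lemma 4.2 gives
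$$\|\Psi(x)-\Psi(x')\|\le\kappa\|x-x'\|\qquad\text{if }\|x-\xi\|,\|x'-\xi\|\le r_0. \tag{19}$$

**Step 3: points far from $\xi$.** Suppose $s=1/\|x^0-\xi\|\le1/r_0$. The sequence $s(x^t-\xi)$ satisfies (9) with $\tilde d=sd_\xi$ and the admissible map
$$g_s(e)=|s\xi+e|-|s\xi| .$$
We have $\|g_s(e)-g_{s'}(e)\|\le2|s-s'|\|\xi\|$. Apply Proposition 4.3 on a finite net of $[0,1/r_0]$. Provided $\|d_\xi\|\le\eta r_0$, Lemma 4.2 gives
$$\|\Psi(x)-\xi\|\le\kappa\|x-\xi\|\qquad\text{if }\|x-\xi\|\ge r_0. \tag{20}$$

**Step 4: conclusion.** Choose $r$ so that the requirements on $d_\xi$ hold and $\|\Psi(\xi)-\xi\|\le\kappa r_0/8$. By (19) and the contraction principle, $\Psi$ has a fixed point $x^*$ with $\|x^*-\xi\|\le\kappa r_0/4$. Combining (19) and (20), we obtain
$$\|\Psi(x)-x^*\|\le2\kappa\|x-x^*\|=\lambda^{T/2}\|x-x^*\|\qquad\text{for all }x. \tag{21}$$
In particular, $\Psi$ has no other fixed point.

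For scheme J, the map $\Psi$ is a power of a single sweep. Its unique fixed point is therefore fixed by that sweep and solves (1). Thus (1) has a solution w.h.p.

In any scheme, a solution of (1) is fixed by every sweep and must equal $x^*$. Lemma 2.1 gives unique solvability of the HLCP. Finally, iterate (21) and use the Lipschitz bound of Lemma 4.2 for the remaining sweeps. □

### 4.4. Sharpness

**Theorem 4.5.** *Let $A,B$ be given by (3), with any $\varrho$, and use scheme J, F or S. There is $c_0>0$, depending only on $a,b$, such that for each fixed $k\ge1$ and all deterministic $q$ and $x^{(0)}$, w.h.p.*
$$\|x^{(k)}\|\ge c_0\mu^k\big(\|x^{(0)}\|+\|q\|\big).$$
*Moreover, w.h.p., for every $\bar x\in\mathbb R^n$,*
$$\sup_{x^{(0)}\ne\bar x}\frac{\|x^{(k)}-\bar x\|}{\|x^{(0)}-\bar x\|}\ge c_0\mu^k .$$
*Hence the estimate of Theorem 4.4, with $C$ independent of $n$, fails for every $\lambda<\mu$. If $\varrho>1$, it fails for every $\lambda\le1$.*

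*Proof.* Let $T=2k$, and normalize so that $\|x^0\|^2+\|q\|^2=1$. Consider (8) with $e^0=x^0$, $g^t=|\cdot|$ and $d=q$. Now $\|y_u(e)\|^2=\sum_vc_{uv}\|e_v\|^2$ exactly.

Computing the blocks in sweep order applies each $G_i$ to $T$ vectors. By Lemma 2.3 and near isometry, for any fixed $\eta>0$, w.h.p.
$$\Big|\|e_u\|^2-\|q_i\|^2-\sum_vc_{uv}\|e_v\|^2\Big|\le\eta/p,\qquad u=(i,t),\ t\ge1 .$$
Multiply by $\omega_u$, taken with $\lambda=\mu$, and sum. By (4) and (11), the terms $\|e_v\|^2$ at times $0<t<T$ cancel up to $O(1/p)$. Since $f$ and $\mathcal Nf$ are bounded above and below, what remains is
$$\mu^{-T}\|e^T\|^2\ge c'\big(\|x^0\|^2+\|q\|^2\big)-C_T'(\eta+1/p),$$
with $c'>0$ independent of $T$. Take $\eta$ small and $p$ large, and apply Lemma 4.2. This proves the first inequality.

For the second, start from $Rx$ with a fixed unit vector $x$, and let $R\to\infty$. The iterates divided by $R$ tend to those with right-hand side zero and initial vector $x$. Apply the first inequality to these iterates. The last assertions follow by taking $k$ large and using Lemma 3.2. □

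## 5. Explicit convergence factors

**Corollary 5.1.** *Let $a,b$ be positive constants with $a+b<1$. The factor of scheme J is $\mu_J=a+b$. The factors $\mu_F$ and $\mu_S$ of schemes F and S are the unique roots in $(0,1)$ of*
$$e^{a(1-\mu)/\mu}=\frac{a+b}{a\mu+b}\qquad\text{and}\qquad\frac{a\sqrt{1-\mu^2}}{2\mu}=\arctan\frac{a\sqrt{1-\mu^2}}{a(1+\mu)+2b},$$
*respectively. They satisfy*
$$\mu_F<\frac{a+2b}{2-a}<\mu_S<\mu_J .$$

*Proof.* For J we have $\mathcal V=0$, and (5) applies.

For F, uniqueness gives $f_1=f_2=f$, and (4) becomes
$$f(s)=a\int_s^1f+\mu^{-1}\Big(a\int_0^sf+b\int_0^1f\Big).$$
Thus $f(s)=e^{as(1-\mu)/\mu}$, and evaluation at $s=0$ gives the first equation. Since $f$ is increasing, the number in (5) is $v=a\int sf/\int f>a/2$. This proves the first inequality.

For S, uniqueness and reflection give $f_1(s)=f_2(1-s)=f(s)$, where
$$f(s)=a\int_s^1f+\mu^{-1}\Big(a\int_0^{1-s}f+b\int_0^1f\Big).$$
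Differentiate, and separate the even and odd parts about $1/2$. Up to scaling, this yields
$$f(\tfrac12+y)=\cos\omega y-\sqrt{\frac{1+\mu}{1-\mu}}\,\sin\omega y,\qquad\omega=\frac{a\sqrt{1-\mu^2}}\mu .$$
Positivity forces $\omega<\pi$, and evaluation at $s=1$ gives the second equation. The inequality $\arctan y<y$ gives $\mu_S>(a+2b)/(2-a)$. Formula (5) with $v>0$ gives $\mu_S<a+b$.

In both cases, any root in $(0,1)$ produces a positive solution of (4). The roots are therefore unique by Lemma 3.2. □

**Example 5.2.** Let $A$ and $B$ be independent, so that $a=b=\sigma^2/2$. Table 1 lists the factors obtained from Corollary 5.1.

Table 1: Optimal dimension-free factors per two sweeps

| $\sigma^2$ | J: two Jacobi sweeps | F: two forward sweeps | S: forward and backward |
|---|---|---|---|
| 0.2 | 0.200 | 0.154 | 0.163 |
| 0.5 | 0.500 | 0.424 | 0.440 |
| 0.8 | 0.800 | 0.749 | 0.759 |

At $\sigma^2=0.5$, one two-step iteration is worth $2\log\mu_S/\log\mu_F\approx1.9$ forward sweeps. The two-step method thus nearly halves the iteration count. In this model the saving comes from the second sweep itself, because two forward sweeps have a strictly smaller factor.
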